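# A Short Proof of a Corrected Error Bound for Network Lasso in Networked Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Jung's bound on the total variation error of network Lasso in networked exponential families. As printed, the bound is false, so it cannot be proved in its stated generality. We give a short, self-contained proof of a corrected bound for the same estimator, regularization parameter and error level. Under explicit side conditions, the corrected bound implies the printed inequality with its original constants. Gaussian counterexamples show that these conditions cannot be dropped. The proof needs one inequality for graph cuts and one tail bound, and it avoids the pseudo-inverse of the incidence matrix.

## 1. Introduction

Many datasets come with a graph that links similar data points. A networked exponential family [1] gives each node of this graph its own parameter vector and assumes that the vectors agree within clusters. The network Lasso (nLasso) [2] estimates them from a subset of the nodes by penalizing total variation (TV).

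The closest work to ours is that of Jung [1], whose Theorem 1 bounds the probability of a large nLasso error. Its argument follows Jung and Vesselinova [3], who adapt the analysis of TV denoising in [4], [5]. It passes the noise through the pseudo-inverse of each cluster's incidence matrix, bounds the columns of these matrices, and takes union bounds over edges and clusters. It uses the optimality of the estimate twice: once to confine the error to a cone and once to bound its size.

We use no incidence matrix and no cone. A signal with little variation inside the clusters is close in $\ell_1$ to a piece-wise constant signal. It therefore suffices to control the cluster means of the noise and the deviations from them, and one tail bound handles both. We then use optimality once and maximize a quadratic.

The tools are classical. The basic inequality and the compatibility condition come from Lasso theory [6]. Lemma 3 combines the easy half of the discrete Cheeger inequality [7] with the representation of Euclidean distances as mixtures of cuts [8]. Lemma 4 is a special case of the Gaussian averaging argument of Hsu, Kakade and Zhang [9]. For a quadratic penalty, a direct use of the spectral gap of a cluster appears in [10]. We prove both lemmas in full.

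**Contribution.**

- We give a short proof of an nLasso error bound that is valid for all training set sizes and all scales of the edge weights (Theorem 1).
- We deduce the inequality of [1, Thm. 1], with unchanged constants, under explicit side conditions (Corollary 2).
- We show that [1, Thm. 1] fails as printed for three separate reasons. Each of our changes to its hypotheses answers one of them.

**Outline.** Sec. 2 and Sec. 3 fix the model and the estimator. Sec. 4 states the claim of [1] and our results. Sec. 5 gives the counterexamples and Sec. 6 concludes. The proofs are in Sec. 7, after the references.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. We put $\|\mathbf A\|_\infty:=\max_{i,j}|A_{ij}|$, as in [3].

## 2. Networked Exponential Families

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf A)$ be an undirected graph on $N$ nodes with edge weights $A_{ij}>0$. The nodes carry independent attributes $\mathbf z^{(i)}$ with densities

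$$
b^{(i)}(\mathbf z)\exp\big((\overline{\mathbf w}^{(i)})^T\mathbf t^{(i)}(\mathbf z)-\Phi^{(i)}(\overline{\mathbf w}^{(i)})\big). \tag{1}
$$

Here $\Phi^{(i)}$ is the log-normalizer and $\overline{\mathbf w}^{(i)}\in\mathbb R^d$ is unknown. We abbreviate $\mathbf t^{(i)}(\mathbf z^{(i)})$ to $\mathbf t^{(i)}$.

A signal $\mathbf u$ assigns a vector $\mathbf u^{(i)}\in\mathbb R^d$ to each node. For an edge set $\mathcal S\subseteq\mathcal E$, put

$$
\|\mathbf u\|_{\mathcal S}:=\sum_{\{i,j\}\in\mathcal S}A_{ij}\|\mathbf u^{(i)}-\mathbf u^{(j)}\|,\qquad \|\mathbf u\|_{\rm TV}:=\|\mathbf u\|_{\mathcal E}.
$$

For $\mathcal C\subseteq\mathcal V$, let $\mathcal E(\mathcal C)$ be the set of edges inside $\mathcal C$. The spectral gap $\rho(\mathcal C)$ is the second smallest eigenvalue of the weighted Laplacian of the induced subgraph. Rayleigh's principle says that, for every $f:\mathcal C\to\mathbb R$ with mean $\bar f$,

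$$
\sum_{\{i,j\}\in\mathcal E(\mathcal C)}A_{ij}(f_i-f_j)^2\ \ge\ \rho(\mathcal C)\sum_{i\in\mathcal C}(f_i-\bar f)^2=\frac{\rho(\mathcal C)}{2|\mathcal C|}\sum_{i,j\in\mathcal C}(f_i-f_j)^2. \tag{2}
$$

## 3. Network Lasso

Attributes are observed on a training set $\mathcal M\subseteq\mathcal V$ of size $M\ge1$. An nLasso estimate is any

$$
\widehat{\mathbf w}\in\arg\min_{\mathbf w}\ \frac1M\sum_{i\in\mathcal M}\Big[\Phi^{(i)}(\mathbf w^{(i)})-(\mathbf t^{(i)})^T\mathbf w^{(i)}\Big]+\lambda\|\mathbf w\|_{\rm TV}. \tag{3}
$$

On the training set we use

$$
\langle\mathbf u,\mathbf v\rangle_{\mathcal M}:=\frac1M\sum_{i\in\mathcal M}(\mathbf u^{(i)})^T\mathbf v^{(i)},\qquad \|\mathbf u\|_{\mathcal M}:=\langle\mathbf u,\mathbf u\rangle_{\mathcal M}^{1/2}.
$$

## 4. Analysis of nLasso Estimation Error

Let $\mathcal P$ be a partition of $\mathcal V$ into clusters. Each cluster is connected and has at least two nodes, so that its spectral gap is defined and positive. Write $\partial\mathcal P$ for the edges between clusters and $\overline{\partial\mathcal P}$ for the remaining edges. Put

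$$
\rho_{\mathcal P}:=\min_{\mathcal C\in\mathcal P}\rho(\mathcal C),\qquad n:=\min_{\mathcal C\in\mathcal P}|\mathcal C|.
$$

**Assumption 1.** The attributes follow (1), and $\overline{\mathbf w}$ is piece-wise constant, that is, constant on each cluster of $\mathcal P$.

**Assumption 2.** For all $i$ and all $\mathbf w\in\mathbb R^d$, we have $L\mathbf I\preceq\nabla^2\Phi^{(i)}(\mathbf w)\preceq U\mathbf I$.

**Assumption 3.** Every signal $\mathbf u$ satisfies

$$
L\|\mathbf u\|_{\partial\mathcal P}\le K\|\mathbf u\|_{\mathcal M}+\|\mathbf u\|_{\overline{\partial\mathcal P}}. \tag{4}
$$

In [1], condition (4) is stated only for piece-wise constant signals, on which its last term vanishes. The proof there applies it to the estimation error, which need not be piece-wise constant. Assumption 3 is the form used in that proof, and also the form stated in [3].

Let $\kappa:=(K+3)/(L-3)$ and $\lambda:=\eta/(5\kappa^2)$ for an error level $\eta>0$. For $L>3$, $1<K<L-2$ and $\kappa>1$, the claim of [1, Thm. 1] is

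$$
{\rm P}\{\|\widehat{\mathbf w}-\overline{\mathbf w}\|_{\rm TV}\ge\eta\}\le 2|\mathcal P|\exp\Big(-\frac{n\eta^2}{200\,dU\kappa^2}\Big)+2|\mathcal E|\exp\Big(-\frac{M\rho_{\mathcal P}^2\eta^2}{1600\,dU\|\mathbf A\|_\infty^2\kappa^4}\Big). \tag{5}
$$

Sec. 5 shows that (5) can fail under either reading of (4). The following bound replaces it.

**Theorem 1.** *Let Assumptions 1–3 hold with $L>3$ and $K>0$. Let $\eta>0$, and let $\widehat{\mathbf w}$ solve (3) with $\lambda=\eta/(5\kappa^2)$. Then*

$$
{\rm P}\{\|\widehat{\mathbf w}-\overline{\mathbf w}\|_{\rm TV}\ge\eta\}\le 2^{d|\mathcal P|/2}\exp\Big(-\frac{M\eta^2}{100\,U\kappa^2}\Big)+2^{d/2}M\exp\Big(-\frac{M^2\rho_{\mathcal P}^2\eta^2}{3600\,U\kappa^4}\Big). \tag{6}
$$

**Corollary 2.** *In the setting of Theorem 1, inequality (5) holds provided that*

$$
M\|\mathbf A\|_\infty^2\ge4 \tag{7}
$$

*and that at least one of the following holds:*

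$$
\text{(a)}\ \ |\mathcal P|\,n\le2M\log_2(2|\mathcal P|),\qquad\quad \text{(b)}\ \ |\mathcal P|\,\rho_{\mathcal P}^2\le16\kappa^2\|\mathbf A\|_\infty^2. \tag{8}
$$

**Remark.** If $K\le L$ and $\rho_{\mathcal P}\ge12$, both results remain true when (4) is assumed only for piece-wise constant signals (see Sec. 7.4).

If the largest edge weight is one, (7) asks for four observations. Condition (8a) holds, for instance, when at least half of the nodes are observed. Condition (8b) does not involve $M$, so it also covers small training sets.

There is also a repair of (5) that needs neither (7) nor (8). Replace $n$ by $\min_{\mathcal C\in\mathcal P}|\mathcal C\cap\mathcal M|$, and replace $\|\mathbf A\|_\infty$ by $\max\{\|\mathbf A\|_\infty,2/\sqrt M\}$ (see Sec. 7.3).

Theorem 1 does not require $1<K<L-2$ or $\kappa>1$. Moreover, its second exponent is quadratic in $M$. Up to logarithms, the sample size demanded by that term grows like $\kappa^2/\rho_{\mathcal P}$, compared with $\kappa^4/\rho_{\mathcal P}^2$ in (5).

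## 5. Some Counterexamples

All three examples have $d=1$ and observations $y^{(i)}\sim\mathcal N(\overline w^{(i)},1/6)$. This is (1) with $t^{(i)}=6y^{(i)}$ and $\Phi^{(i)}(w)=3w^2$. We take $L=U=6$ and $K=3$, so that $\kappa=2$ and $\eta=20\lambda$. Each example satisfies every hypothesis of [1, Thm. 1].

The right side of (5) becomes

$$
2|\mathcal P|\exp(-n\lambda^2/12)+2|\mathcal E|\exp\big(-M\rho_{\mathcal P}^2\lambda^2/(384\|\mathbf A\|_\infty^2)\big). \tag{9}
$$

Up to a constant, the objective in (3) is $(3/M)\sum_{i\in\mathcal M}(w^{(i)}-y^{(i)})^2+\lambda\|\mathbf w\|_{\rm TV}$. It is coercive on a connected graph, so minimizers exist.

Suppose a node set contains exactly one training node $i$, and the edges leaving the set have total weight $c$. Adding a constant to $\widehat{\mathbf w}$ on this set cannot decrease the objective. Letting the constant tend to zero from either side gives

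$$
|\widehat w^{(i)}-y^{(i)}|\le M\lambda c/6. \tag{10}
$$

### 5.1 Large Clusters with Few Observations

Let $\overline{\mathbf w}=\mathbf 0$ and $\eta=1/10$, so $\lambda=1/200$. The clusters are $k\ge3$ cliques with unit weights and $n=\lceil24\lambda^{-2}\log k\rceil$ nodes each. Each clique contains one training node. These nodes, numbered $1,\dots,k$, are joined in a cycle by edges of weight $1/(4k)$.

Assumption 3 holds because

$$
6\|\mathbf u\|_{\partial\mathcal P}\le\frac3k\sum_{i=1}^k|u^{(i)}|\le3\|\mathbf u\|_{\mathcal M}.
$$

Condition (7) holds for $k\ge4$. Since $\rho_{\mathcal P}=n$, the quantity (9) is at most $2/k+2kn^2\exp(-kn^2\lambda^2/384)$, which tends to $0$ as $k\to\infty$.

Applying (10) to each clique gives $|\widehat w^{(i)}-y^{(i)}|\le\lambda/12$ for $i\le k$. With indices taken modulo $k$,

$$
\|\widehat{\mathbf w}-\overline{\mathbf w}\|_{\rm TV}\ge\frac1{4k}\sum_{i=1}^k|y^{(i)}-y^{(i+1)}|-\frac\lambda{24}.
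$$

The right side has mean $\frac14\sqrt{2/(3\pi)}-\lambda/24>0.11$ and variance $O(1/k)$. The left side of (5) therefore tends to $1$.

Thus (8) cannot be dropped. The ratio $|\mathcal P|n/(M\log_2(2|\mathcal P|))$ stays bounded here, so (8a) is sharp up to its constant. The corresponding step in [1] averages the noise over all nodes of a cluster, although only training nodes enter (3).

### 5.2 Small Edge Weights

Take a star on $N$ nodes with all weights equal to $\alpha=1/(20\sqrt N)$. Let it form a single cluster, with $\mathcal M=\mathcal V$ and $\overline{\mathbf w}=\mathbf 0$. Assumption 3 and (8a) hold trivially, and $\rho_{\mathcal P}=\alpha$ for $N\ge3$. Put $s=\sqrt{\log N}$ and $\lambda=20s/\sqrt N$. Then (9) is at most $2N^{-100/3}+2N^{-1/24}$, which tends to $0$.

By (10), $|\widehat w^{(i)}-y^{(i)}|\le s/6$ at every leaf. Each of the events $y^{(i)}\ge s/3$ and $y^{(i)}\le-s/3$ has probability $N^{-1/3+o(1)}$. With probability tending to one, there are thus at least $24000$ leaves of each kind. Pair them up, one of each kind per pair. The two edges of a pair contribute at least $\alpha s/3=\eta/24000$ to the TV error. The left side of (5) again tends to $1$.

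Here $M\|\mathbf A\|_\infty^2=1/400$, so (7) is also sharp up to its constant.

### 5.3 Compatibility for Piece-wise Constant Signals Only

Take the path on nodes $1,2,3,4$ with $A_{12}=1/8$, $A_{23}=1/4$ and $A_{34}=2$. The clusters are $\{1,2\}$ and $\{3,4\}$, and $\mathcal M=\{1,3\}$. Conditions (7) and (8a) hold. Every piece-wise constant $\mathbf u$ satisfies (4), since

$$
6\|\mathbf u\|_{\partial\mathcal P}=\tfrac32|u^{(1)}-u^{(3)}|\le3\|\mathbf u\|_{\mathcal M}.
$$

Node $2$ is unobserved and $A_{23}>A_{12}$, so every solution of (3) has $\widehat w^{(2)}=\widehat w^{(3)}$. For $\overline{\mathbf w}=(0,0,4\eta,4\eta)$, the edge $\{2,3\}$ alone contributes $\eta$ to the TV error. The left side of (5) equals $1$, while (9) tends to $0$ as $\eta\to\infty$.

## 6. Conclusion

The nLasso error in a networked exponential family can be bounded using a cut inequality, a tail bound and a single comparison of objective values. The resulting bound corrects [1, Thm. 1] and implies the printed inequality under (7) and (8). Like [1], we assume that the Fisher information is uniformly positive definite. Relaxing this assumption would be needed to cover logistic regression.

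## 7. Proofs

Sec. 7.1 and Sec. 7.2 contain the whole proof of Theorem 1. The last two subsections relate it to the formulation in [1].

### 7.1 Helper Results

**Lemma 3.** *For every signal $\mathbf u$ there is a piece-wise constant signal $\mathbf v$ with*

$$
\sum_{i\in\mathcal V}\|\mathbf u^{(i)}-\mathbf v^{(i)}\|\le\frac{2}{\rho_{\mathcal P}}\|\mathbf u\|_{\overline{\partial\mathcal P}}.
$$

*Proof.* Fix a cluster $\mathcal C$. For $\mathbf g\in\mathbb R^d$ and $s\in\mathbb R$, apply (2) to the indicator $f_i=\mathbb 1\{\mathbf g^T\mathbf u^{(i)}>s\}$. Integrating over $s$ turns $(f_i-f_j)^2$ into $|\mathbf g^T(\mathbf u^{(i)}-\mathbf u^{(j)})|$. Averaging over a standard normal $\mathbf g$ turns this into $\sqrt{2/\pi}\,\|\mathbf u^{(i)}-\mathbf u^{(j)}\|$. Hence

$$
\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\sum_{i\in\mathcal C}\|\mathbf u^{(i)}-\mathbf u^{(j)}\|\le\frac2{\rho(\mathcal C)}\|\mathbf u\|_{\mathcal E(\mathcal C)}.
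$$

Choose $j$ with the smallest inner sum, let $\mathbf v$ equal $\mathbf u^{(j)}$ on $\mathcal C$, and add over the clusters. $\square$

For $i\in\mathcal M$, define the noise and the Taylor remainder

$$
\boldsymbol\varepsilon^{(i)}:=\mathbf t^{(i)}-\nabla\Phi^{(i)}(\overline{\mathbf w}^{(i)}),\qquad R^{(i)}(\mathbf a):=\Phi^{(i)}(\overline{\mathbf w}^{(i)}+\mathbf a)-\Phi^{(i)}(\overline{\mathbf w}^{(i)})-\mathbf a^T\nabla\Phi^{(i)}(\overline{\mathbf w}^{(i)}).
$$

Assumption 2 gives

$$
(L/2)\|\mathbf a\|^2\le R^{(i)}(\mathbf a)\le(U/2)\|\mathbf a\|^2. \tag{11}
$$

Stack the noise vectors into $\boldsymbol\varepsilon\in\mathbb R^{dM}$.

**Lemma 4.** *If $\mathbf Q\in\mathbb R^{m\times dM}$ is a fixed matrix with $\|\mathbf Q\|\le1$, then for all $s\ge0$,*

$$
{\rm P}\{\|\mathbf Q\boldsymbol\varepsilon\|\ge s\}\le2^{m/2}\exp(-s^2/(4U)).
$$

*Proof.* By (1) and (11), ${\rm E}\exp(\mathbf a^T\boldsymbol\varepsilon^{(i)})=\exp(R^{(i)}(\mathbf a))\le\exp(U\|\mathbf a\|^2/2)$. By independence, the same upper bound holds for $\boldsymbol\varepsilon$. Let $\mathbf g\in\mathbb R^m$ be standard normal and independent of $\boldsymbol\varepsilon$. Averaging the middle expression below first over $\mathbf g$, or first over $\boldsymbol\varepsilon$, gives

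$$
{\rm E}\exp\Big(\frac{\|\mathbf Q\boldsymbol\varepsilon\|^2}{4U}\Big)={\rm E}\exp\Big(\frac{\mathbf g^T\mathbf Q\boldsymbol\varepsilon}{\sqrt{2U}}\Big)\le{\rm E}\exp\Big(\frac{\|\mathbf g\|^2}4\Big)=2^{m/2}.
$$

Now apply Markov's inequality. $\square$

### 7.2 Proof of Theorem 1

For $i\in\mathcal M$, let $\boldsymbol\mu^{(i)}$ be the mean of the noise over the training nodes in the cluster of $i$. Put $\mathbf r^{(i)}:=\boldsymbol\varepsilon^{(i)}-\boldsymbol\mu^{(i)}$, and consider the event

$$
\|\boldsymbol\mu\|_{\mathcal M}\le\kappa\lambda\qquad\text{and}\qquad\max_{i\in\mathcal M}\|\mathbf r^{(i)}\|\le M\rho_{\mathcal P}\lambda/6. \tag{12}
$$

The map $\boldsymbol\varepsilon\mapsto\boldsymbol\mu$ is an orthogonal projection of rank at most $d|\mathcal P|$. So $\sqrt M\|\boldsymbol\mu\|_{\mathcal M}=\|\mathbf Q\boldsymbol\varepsilon\|$ for a matrix $\mathbf Q$ with at most $d|\mathcal P|$ orthonormal rows. Each $\mathbf r^{(i)}$ is given by $d$ rows of the complementary projection. By Lemma 4, (12) fails with probability at most

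$$
2^{d|\mathcal P|/2}\exp\Big(-\frac{M\kappa^2\lambda^2}{4U}\Big)+2^{d/2}M\exp\Big(-\frac{M^2\rho_{\mathcal P}^2\lambda^2}{144U}\Big).
$$

This is the right side of (6). It remains to show that (12) forces every solution of (3) to have TV error below $\eta$.

Write $\widetilde{\mathbf w}:=\widehat{\mathbf w}-\overline{\mathbf w}$ and

$$
x:=\|\widetilde{\mathbf w}\|_{\mathcal M},\qquad B:=\|\widetilde{\mathbf w}\|_{\partial\mathcal P},\qquad I:=\|\widetilde{\mathbf w}\|_{\overline{\partial\mathcal P}}.
$$

Since $K/L\le\kappa$ and $L>3$, Assumption 3 gives

$$
B\le\kappa x+I/3. \tag{13}
$$

Apply Lemma 3 to $\widetilde{\mathbf w}$ to obtain $\mathbf v$. The vectors $\mathbf r^{(i)}$ sum to zero over the training nodes of each cluster, so $\langle\mathbf r,\mathbf v\rangle_{\mathcal M}=0$. The Cauchy–Schwarz inequality and (12) then give

$$
\langle\boldsymbol\varepsilon,\widetilde{\mathbf w}\rangle_{\mathcal M}=\langle\boldsymbol\mu,\widetilde{\mathbf w}\rangle_{\mathcal M}+\langle\mathbf r,\widetilde{\mathbf w}-\mathbf v\rangle_{\mathcal M}\le\kappa\lambda x+\lambda I/3. \tag{14}
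$$

By Assumption 1 and the triangle inequality, $\|\widehat{\mathbf w}\|_{\rm TV}-\|\overline{\mathbf w}\|_{\rm TV}\ge I-B$. The objective in (3) is no larger at $\widehat{\mathbf w}$ than at $\overline{\mathbf w}$. With the lower bound in (11), this yields

$$
(L/2)x^2+\lambda(I-B)\le\langle\boldsymbol\varepsilon,\widetilde{\mathbf w}\rangle_{\mathcal M}.
$$

Inserting (13) and (14) gives $I/3\le2\kappa x-Lx^2/(2\lambda)$. We use (13) once more and maximize over $x$:

$$
\|\widetilde{\mathbf w}\|_{\rm TV}=B+I\le\kappa x+\frac{4I}3\le9\kappa x-\frac{2Lx^2}\lambda\le\frac{81\kappa^2\lambda}{8L}<5\kappa^2\lambda=\eta.\qquad\square
$$

### 7.3 Proof of Corollary 2

Call the two terms of (6) $T_1$ and $T_2$. Write those of (5) as $J_1=2|\mathcal P|e^{-a}$ and $J_2=2|\mathcal E|e^{-b}$. We may assume $J_1,J_2\le1$, since otherwise (5) is trivial. In particular, $e^{-b}\le1/(2|\mathcal E|)$.

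No node is isolated, so $M\le2|\mathcal E|$. The exponent in $T_2$ is $-\frac49M\|\mathbf A\|_\infty^2\,db$, which is at most $-\frac74db$ by (7). Hence

$$
T_2\le\big(\sqrt2\,Me^{-7b/4}\big)^d\le\big(\sqrt2\,(2|\mathcal E|)^{-3/4}J_2\big)^d.
$$

Thus $T_2\le J_2$, and $T_2\le J_2/2$ if $|\mathcal E|\ge2$.

Suppose (8a) holds, and put $\gamma:=2M/n$. Then $(2|\mathcal P|)^\gamma\ge2^{|\mathcal P|}\ge2|\mathcal P|$, so $\gamma\ge1$ and

$$
T_1=\big(2^{|\mathcal P|/2}e^{-\gamma a}\big)^d\le J_1^{\gamma d}\le J_1.
$$

Suppose instead that (8a) fails and (8b) holds. Then $|\mathcal E|\ge2$, because a graph consisting of one edge satisfies (8a). By (8b), the exponent in $T_1$ is at most $-d|\mathcal P|b$. Hence

$$
T_1\le(\sqrt2\,e^{-b})^{d|\mathcal P|}\le\sqrt2\,e^{-b}\le J_2/2.
$$

In both cases $T_1+T_2\le J_1+J_2$. $\square$

The argument under (7) and (8a) treats $n$ and $\|\mathbf A\|_\infty$ merely as positive numbers satisfying those conditions. The replacements described in Sec. 4 satisfy them, so the repaired form of (5) follows as well. If some cluster has no training node, that form is trivial.

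### 7.4 Proof of the Remark

Assumption 3 was used only to obtain (13). Suppose (4) is known only for piece-wise constant signals, and that $K\le L$ and $\rho_{\mathcal P}\ge12$. With $\mathbf v$ as in Sec. 7.2, Lemma 3 gives

$$
\delta:=\sum_{i\in\mathcal V}\|\widetilde{\mathbf w}^{(i)}-\mathbf v^{(i)}\|\le I/6.
$$

Apply (4) to a signal that equals a unit vector on one cluster and zero elsewhere. This shows that the edges leaving any cluster have total weight at most $K/L\le1$. Hence $\|\widetilde{\mathbf w}-\mathbf v\|_{\partial\mathcal P}\le\delta$.

Applying (4) to $\mathbf v$ gives $\|\mathbf v\|_{\partial\mathcal P}\le(K/L)(x+\delta)\le\kappa x+\delta$. Adding the two bounds yields $B\le\kappa x+2\delta\le\kappa x+I/3$, which is (13). $\square$
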